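# Learning Simple Deterministic Languages in Polynomial Time with Proper Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that simple deterministic languages are learnable from membership queries and equivalence queries in which every conjecture is itself a simple deterministic grammar. The running time is polynomial in the alphabet size, the number of nonterminals of a target grammar in 2-standard form, and the length of the longest counterexample. Thus the *extended* teacher of earlier algorithms is unnecessary for this class.

The learner can also output the canonical prime grammar of the language. If the teacher returns shortest counterexamples, a variant runs in time polynomial in the size and thickness of the target grammar alone.

## 1 Introduction

Angluin [2] learns regular sets in polynomial time from a *minimally adequate teacher*, who answers membership queries and equivalence queries. Her conjectures are automata of the same kind as the target, so a program can play the teacher.

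The standard extensions to context-free languages lose this property. Ishizaka [6] learns simple deterministic languages. Yokomori [13] describes nonterminals by two-sided derivatives of the target, and applies this to c-deterministic languages, which include the suffix-free simple deterministic ones. Clark [4] learns congruential languages. Each of these learners may conjecture context-free grammars outside the target class, and the last section of [13] draws attention to this departure from Angluin's model. No algorithm can answer all such *extended* queries, even for the target $\{a,b\}^*c$. Kanazawa and Kappé [7] discuss the same issue for congruential grammars.

Simple deterministic grammars are the natural place to ask for the original model, because their equivalence is decidable [8], even in polynomial time [5]. Learners that conjecture only such grammars have needed other help, namely stronger queries [12] or a sample known to exercise every rule of the target [11]. Learnability from the original teacher was left unsettled in [6] and [11] and, to our knowledge, has remained so. For the incomparable class of deterministic one-counter languages, a polynomial algorithm using shortest counterexamples appears in [9].

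We answer the question affirmatively, with arbitrary counterexamples (Theorems 9 and 11). We then obtain two further features of Angluin's algorithm: a canonical output (Theorem 14), and a bound depending only on the target when counterexamples are shortest (Theorem 16).

Candidate nonterminals are produced as in [6, 13], and false rules are discarded as in [1, 10]. Factorization into primes is familiar from equivalence testing [3, 5], where the grammars are given in full. The new ingredient is a form of unique factorization that works with incomplete and partly false rules. It either merges all surviving rules into one deterministic grammar, or finds a string refuting one of polynomially many assumptions.

## 2 Preliminaries

The empty string is $\lambda$. For a string $y$, the substring $y[i,j]$ consists of letters $i+1,\dots,j$. For a language $K$, put
$$x\backslash K=\{v\mid xv\in K\},\qquad K/z=\{v\mid vz\in K\}.$$
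We write $\min(K)$ for the set of strings of $K$ with no proper prefix in $K$, and $\|K\|$ for the length of a shortest string of $K$. The symbol $\triangle$ denotes symmetric difference.

A *simple deterministic grammar* (SDG) has rules $A\to a\gamma$, where $a\in\Sigma$ and $\gamma$ is a string of nonterminals, with at most one rule for each pair $(A,a)$. For convenience we allow a nonempty *start string* of nonterminals. The grammar is in *2-standard form* if its start string is a single symbol and every $|\gamma|\le2$.

Derivations are leftmost, and $L(\beta)$ is the language derived from a string $\beta$ of nonterminals. Every $L(\beta)$ is prefix-free. If the start string derives $x\beta$ with $x\in\Sigma^*$, then $x\backslash L(G)=L(\beta)$. A grammar is *productive* if every $L(A)$ is nonempty. Its *thickness* is then $\max_A\|L(A)\|$.

Every SDG $G$ has an equivalent SDG $\mathrm{std}(G)$ in 2-standard form, of polynomial size. It has a nonterminal $\langle\beta\rangle$ for each nonempty suffix $\beta$ of the start string or of some $\gamma$ in a rule. Each rule $A\to a\gam{}$ of $G$ gives the rules
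$$\langle A\beta\rangle\to a\langle\gamma\rangle\langle\beta\rangle,$$
where $\langle\lambda\rangle$ is omitted.

### 2.1 An Example

Let $U=\{a,b\}$, $V=\{d,e\}$, $F=\{f\}$, $A=UV$, $B=VF$ and $S=cUVF$. Suppose a learner holds the following rules, all of them correct:
$$S\to cAF,\quad S\to cUB,\quad A\to aV,\quad B\to dF,\quad U\to b,\quad V\to e,\quad F\to f.$$
They derive $caef$ and $cbdf$. Keeping only one rule for $S$ loses one of these strings. A later positive counterexample might then tell the learner nothing new.

Instead, cut $A$ into $U\cdot V$ and $B$ into $V\cdot F$. Both rules for $S$ become $S\to cUVF$. The rule for $A$ becomes $U\to a$, and the rule for $B$ becomes $V\to d$. The result is deterministic and loses nothing. We shall do this in general, although the learner can never be sure that a rule or a cut is correct.

### 2.2 Codes and Prime Grammars

A *code* means a prefix-free language. A product of codes is a code, and each of its strings splits uniquely among the factors. If $U$ is a code and $x$ is a prefix of a string of $U$, then $x\backslash(UV)=(x\backslash U)V$. The only code containing $\lambda$ is $\{\lambda\}$.

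The next observation underlies Ishizaka's simulation of nonterminals [6].

**Lemma 1** *Let $U$ be a code, and let $v\in V$ have no proper suffix in $V$. Then $\min(UV/v)=U$.*

Proof. Clearly $U\subseteq UV/v$. If $tv=uv'$ with $u\in U$ and $v'\in V$, then $|v'|\ge|v|$, so $u$ is a prefix of $t$. Thus every string of $UV/v$ has a prefix in the prefix-free set $U$. □

A *prime* is a nonempty code, other than $\{\lambda\}$, that is not a product of two codes both different from $\{\lambda\}$.

It is classical that every nonempty code is uniquely a product of primes (see [3]). Existence follows by induction on $\|\cdot\|$. For uniqueness, suppose $UV=U'V'$ and split a shortest string as $uv=u'v'$ with $|u|\le|u'|$. Put $D=u\backslash U'$. Then $V=DV'$, and Lemma 1 gives $U'=UD$. If $U$ and $U'$ are prime, this forces $U=U'$ and $V=V'$.

Let $L$ be a nonempty simple deterministic language. Its *prime grammar* $G_L$ is defined as follows (compare [3]).

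- The nonterminals are the primes occurring in the nonempty derivatives $x\backslash L$.
- The start string is the factorization of $L$.
- For each nonempty $a\backslash Q$, with factorization $\gamma$, there is a rule $Q\to a\gamma$.

This SDG generates $L$ and depends only on $L$.

**Lemma 2** *Let $G$ be any SDG for $L$. Each nonterminal of $G_L$ is the first prime factor of $L(A)$ for some nonterminal $A$ of $G$. Hence $G_L$ has the fewest nonterminals among SDGs for $L$.*

Proof. By reading strings of the preceding factors, we can make the given prime the first factor of some derivative. That derivative has the form $L(A)L(\beta)$. □

## 3 Learning SDGs

### 3.1 Learning Protocols

The target is a nonempty language $L=L(G_0)$ over a known alphabet $\Sigma$. Here $G_0$ is a productive SDG in 2-standard form with $n$ nonterminals. The learner does not know $n$.

A *membership query* asks whether a string belongs to $L$. A *proper equivalence query* presents an SDG $H$ in 2-standard form. The teacher answers *yes* if $L(H)=L$. Otherwise it returns a counterexample of its choice, called *positive* if it lies in $L$ and *negative* if not. We write $m$ for the length of the longest counterexample received so far.

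### 3.2 Producing Candidates

Let $W$ be a nonempty finite subset of $L$. For every factorization $xyz\in W$ with $y\ne\lambda$, and every suffix $z'$ of $z$, consider the code
$$X=\min(x\backslash L/z').$$
If $y\in X$, we introduce a *candidate* denoting $X$, with the *known string* $y_X=y$.

Let $N(W)$ be the set of candidates. Different candidates may denote the same code. Taking $x=z=\lambda$ gives a candidate $S$ denoting $L$. Whether $v\in X$ is decided by $|v|+1$ membership queries.

**Lemma 3** *If a nonterminal $A$ of an SDG for $L$ occurs in the derivation of a string of $W$, then some candidate denotes $L(A)$.*

Proof. Let the derivation pass through $xA\beta$, with $A$ yielding $y$ and $\beta$ yielding $z$. Then $x\backslash L=L(A)L(\beta)$. Take for $z'$ the shortest suffix of $z$ in $L(\beta)$, and apply Lemma 1. □

The next two subsections apply to any *basis*. By this we mean a finite set $N$ of symbols, with a distinguished member $S$, in which each symbol $X$ denotes a code and comes with a membership test and a nonempty known string $y_X\in X$.

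A *candidate rule* is $X\to a\alpha$ with $\alpha\in N^*$ and $|\alpha|\le2$. It is *true* if $a\backslash X=\alpha$. In equations, a sequence of codes stands for its product, and the empty sequence stands for $\{\lambda\}$.

### 3.3 Diagnosing Equations

For $X\in N$, write $y=y_X$ and $e=|y|$. Define the *tails* and *pieces* of $X$ by
$$X_i=y[0,i]\backslash X\quad(0\le i\le e),\qquad X_{ij}=\min(X_i/y[j,e])\quad(0\le i<j\le e).$$
All of these are codes. Moreover $X_0=X$, $X_e=\{\lambda\}$ and $X_{ie}=X_i$. For a piece $P=X_{ij}$, put $w_P=y[i,j]$. For a sequence $\sigma$ of pieces, $w_\sigma$ is the concatenation of their strings.

The learner keeps a *table* consisting of:

- the known strings;
- a set $R$ of candidate rules;
- for some triples $(X,i,j)$, a *witness*, which is a string in $X_i\,\triangle\,X_{ij}X_j$;
- a finite set $T$ of test strings.

Initially there are no witnesses and $T$ is empty. Two pieces are *similar*, written $P\approx Q$, if they agree on $T$. Two sequences are similar if they have equal length and are similar term by term.

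A *revision* is one of the following changes to the table.

1. Delete a rule $X\to a\alpha$, given a string in $(a\backslash X)\,\triangle\,\alpha$.
2. Store a witness for a triple that has none.
3. Add to $T$ a string on which two similar pieces differ.
4. Replace $y_X$ by a shorter string of $X$, and erase all witnesses and test strings.

We shall see that only polynomially many revisions are possible. It is therefore enough to construct a conjecture *unless a revision is found*. **Whenever a revision is found, the construction starts again.** The assertions of this subsection and the next are understood with this proviso.

We first check that $w_P\in P$ for every piece $P=X_{ij}$. If not, some proper prefix $v$ of $w_P$ satisfies $y[0,i]\,v\,y[j,e]\in X$, which gives revision 4.

Write $U\doteq V$ if we possess a procedure that turns any string of $U\triangle V$ into a revision. Call $u\in U$ *tight in $U$* if we possess a procedure that turns any shorter string of $U$ into a revision. True equations and shortest strings qualify vacuously. The definitions also give the following basic facts.

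- $a\backslash X\doteq\alpha$ for each rule $X\to a\alpha$ in $R$.
- $X_i\doteq X_{ij}X_j$ if $(X,i,j)$ has no witness.
- $P\doteq Q$ if $P\approx Q$.
- $y[i,e]$ is tight in $X_i$, and $w_P$ is tight in $P$. Indeed, a shorter string can be substituted into $y$ to give revision 4.

**Lemma 4**

*(a) The relation $\doteq$ is an equivalence relation and is preserved by products.*

*(b) If $U\doteq V$, then $x\backslash U\doteq x\backslash V$ and $\min(U/z)\doteq\min(V/z)$.*

*(c) For $u\in U$ and $v\in V$, the string $uv$ is tight in $UV$ if and only if $u$ is tight in $U$ and $v$ is tight in $V$.*

*(d) If $U\doteq V$ and $u$ is tight in $U$, then $u$ belongs to $V$ and is tight in $V$.*

*(e) If $U$ is a code and $v$ is tight in $V$, then $\min(UV/v)\doteq U$.*

Proof. (a) A string separating the ends of a chain of equations separates the two sides of some link. If $uv\in UV-U'V'$ with $u\in U$ and $v\in V$, then $u\notin U'$ or $v\notin V'$. Membership tests identify the equation to which the string is passed.

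(b) If $t$ separates the derivatives, then $xt\in U\triangle V$. If $t$ separates the minima, then $t'z\in U\triangle V$ for some prefix $t'$ of $t$.

(c) Shortening a factor shortens the product. Conversely, a shorter string of $UV$ has at least one shorter factor.

(d) If $u\notin V$, we obtain a revision at once. A shorter string of $V$ either lies in $U$ or separates $U$ from $V$.

(e) A proper suffix of $v$ lying in $V$ gives a revision. If there is none, the equation is true by Lemma 1. □

**Lemma 5** *Let $U,V,U',V'$ be codes with $UV\doteq U'V'$, and let $w$ be tight in $UV$. Write its two splittings as $w=uv=u'v'$, and suppose $|u|\le|u'|$. Then the code $D=u\backslash U'$ satisfies*
$$V\doteq DV',\qquad U'\doteq UD.$$
*If $u=u'$ then $D=\{\lambda\}$, and otherwise $\lambda\notin D$.*

Proof. By Lemma 4(d), $w$ lies in $U'V'$ and is tight there. Hence $v'$ is tight in $V'$. Since $u\in U$ is a prefix of $u'\in U'$,
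$$V=u\backslash(UV)\doteq u\backslash(U'V')=DV'.$$
Consequently $U'V'\doteq UDV'$, and
$$U'\doteq\min(U'V'/v')\doteq\min(UDV'/v')\doteq UD.$$
The last assertion holds because $U'$ is a code. □

By Lemma 4(d), the two products may also be interchanged in Lemma 5.

For $i<e$, let $j>i$ be least such that $(X,i,j)$ has no witness. Such a $j$ exists because $X_i=X_{ie}X_e$. Call $X_{ij}$ a *current* piece, and define sequences of current pieces by
$$\varphi(X_i)=X_{ij}\,\varphi(X_j),\qquad\varphi(X_e)=\text{the empty sequence}.$$
Then $X_i\doteq\varphi(X_i)$. We extend $\varphi$ to $N^*$ by concatenation. The next lemma says that current pieces may be treated as primes.

**Lemma 6** *If $P$ is a current piece and $P\doteq UV$, where $U,V$ are codes not containing $\lambda$, then a revision can be made.*

Proof. Let $P=X_{ij}$. By Lemma 4(d), $y[i,j]\in UV$. So $y[i,k]\in U$ and $y[k,j]\in V$ for some $k$ with $i<k<j$.

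Put $Z=VX_j$. Then $X_i\doteq PX_j\doteq UZ$. Thus $y[i,e]$ is tight in $UZ$, and $y[k,e]$ is tight in $Z$. By Lemma 4(b) and (e),
$$X_k=y[i,k]\backslash X_i\doteq Z,\qquad X_{ik}=\min(X_i/y[k,e])\doteq U.$$
Hence $X_i\doteq X_{ik}X_k$. By the minimality of $j$, the table holds a witness for $(X,i,k)$. This string separates the two sides, and so yields a revision. □

**Lemma 7** *Let $E$ be a code, and let $\sigma,\rho$ be sequences of current pieces with $E\sigma\doteq\rho$. Then $\rho=\gamma\sigma'$, where $\sigma'\approx\sigma$ and $E\doteq\gamma$.*

Proof. We use induction on the length of $\sigma$. If $\sigma$ is empty, take $\gamma=\rho$.

Let $\sigma=\sigma_1Q$. If $\rho$ is empty, then $\lambda$ separates the two sides and gives a revision. Otherwise write $\rho=\rho_1P$. Apply Lemma 5 to
$$(E\sigma_1)\cdot Q\doteq\rho_1\cdot P,$$
with the tight string $w_\rho$.

If the two splittings of $w_\rho$ differ, we get $Q\doteq DP$ or $P\doteq DQ$ with $\lambda\notin D$. Lemma 6 then gives a revision.

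If they coincide, we get $P\doteq Q$ and $E\sigma_1\doteq\rho_1$. A string of $T$ separating $P$ from $Q$ would give a revision, so $P\approx Q$. The induction hypothesis finishes the proof. □

### 3.4 Constructing a Conjecture

We now describe a procedure BUILD. The nonterminals of its output $H$ are the similarity classes $[P]$ of current pieces. Put $h(\cdot)=[\varphi(\cdot)]$, taking classes term by term. The start string of $H$ is $h(S)$.

A *link* is a triple $(Z,a,\rho)$ of one of two kinds:

- $(X,a,\varphi(\alpha))$, for a rule $X\to a\alpha$ in $R$;
- $(X_i,\,y_X[i,i+1],\,\varphi(X_{i+1}))$, for $X\in N$ and $i<|y_X|$.

In both cases $a\backslash Z\doteq\rho$.

**Step 1.** For each link, write $\varphi(Z)=P\sigma$. Since $\lambda\notin P$,
$$(a\backslash P)\,\sigma=a\backslash(P\sigma)\doteq\rho.$$
Lemma 7 gives $\rho\approx\gamma\sigma$ with $a\backslash P\doteq\gamma$. Give $H$ the rule $[P]\to a[\gamma]$.

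**Step 2.** Suppose two links give $[P]\to a[\gamma]$ and $[P']\to a[\gamma']$ with $P\approx P'$. Then
$$\gamma\doteq a\backslash P\doteq a\backslash P'\doteq\gamma'.$$
Lemma 7 with $E=\{\lambda\}$ gives $\gamma'\approx\delta\gamma$ and $\{\lambda\}\doteq\delta$. If $\delta$ is nonempty, $\lambda$ gives a revision. Otherwise the two rules are identical.

**Step 3.** For each $X\in N$ with $\varphi(X)=P\sigma$, and each rule $[P]\to a[\gamma]$, we have $a\backslash X\doteq\gamma\sigma$. Check that $aw_\gamma w_\sigma\in X$. Failure gives a revision.

If all three steps finish without a revision, BUILD returns $H$.

**Lemma 8** *The grammar $H$ is a productive SDG of thickness at most $\max_X|y_X|$. Moreover:*

*(a) For each rule $X\to a\alpha$ in $R$, we have $h(X)\Rightarrow a\,h(\alpha)$. Hence $L(H)$ contains every string derivable from $S$ by $R$.*

*(b) If $h(X)$ has a derivation step emitting $a$, then $a\backslash X$ is nonempty.*

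*(c) Any string of $L(H)-S$ can be turned into a revision.*

Proof. Step 2 ensures determinism. By Step 1, each link $(Z,a,\rho)$ gives $h(Z)\Rightarrow a[\rho]$. Links of the first kind prove (a). Links of the second kind show that $h(X_i)$ derives $y_X[i,|y_X|]$. Every nonterminal begins some $h(X_i)$, so productivity and the thickness bound follow. Step 3 proves (b).

For (c), let $w=a_1\cdots a_r\in L(H)-S$. Follow its derivation, choosing for each rule a sequence $\gamma$ that produced it in Step 1. We obtain sequences of pieces $\kappa_0=\varphi(S),\kappa_1,\dots,\kappa_r$, with $\kappa_r$ empty, such that
$$a_t\backslash\kappa_{t-1}\doteq\kappa_t\qquad(1\le t\le r).$$
If $w$ belongs to the product $\kappa_0$, it separates the two sides of $S\doteq\varphi(S)$. Otherwise the assertion $w[t,r]\in\kappa_t$ is false for $t=0$ and true for $t=r$. At the first $t$ where it is true, $w[t,r]$ separates the two sides of the displayed equation. □

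### 3.5 Learning Algorithm

**[Algorithm B]**

**Input:** a teacher for a nonempty simple deterministic language $L$.

**Output:** an SDG in 2-standard form for $L$.

**Procedure:**

1. Submit a grammar with no rules. Let $W$ consist of the counterexample.
2. Start a new table on the basis $N(W)$, with $R$ the set of all candidate rules.
3. Run BUILD until it returns a grammar $H$, and submit $\mathrm{std}(H)$.
4. On a negative counterexample, make a revision by Lemma 8(c) and go to 3.
5. On a positive counterexample, add it to $W$ and go to 2.
6. On *yes*, output $\mathrm{std}(H)$ and halt.

**Theorem 9** *Every equivalence query of Algorithm B is proper, and at most $n$ of them receive a positive counterexample.*

Proof. The first assertion follows from Lemma 8.

Call a nonterminal $A$ of $G_0$ *represented* if some candidate denotes $L(A)$. Choose one candidate for each represented nonterminal, taking $S$ for the start symbol. A rule of $G_0$ all of whose nonterminals are represented becomes a true candidate rule, and true rules are never deleted.

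By Lemma 8(a), $L(H)$ therefore contains every string whose derivation in $G_0$ uses only represented nonterminals. So the derivation of a positive counterexample uses an unrepresented one. By Lemma 3, that nonterminal is represented from then on. The first counterexample likewise makes the start symbol represented. □

### 3.6 Time Efficiency

**Lemma 10** *Suppose a table starts with $\nu$ symbols, $r$ rules, and known strings of length at most $d$. Then it undergoes at most*
$$M=r+\nu d+2\nu d^2(\nu d+1)$$
*revisions. If the strings supplied to Lemma 8(c) have length at most $m$, then all work on the table takes time polynomial in $\nu,r,d,m$, counting a membership test for a basis symbol as one step. All strings used have polynomial length.*

Proof. There are at most $r$ revisions of kind 1 and $\nu d$ of kind 4. Between revisions of kind 4 the pieces are fixed, and there are at most $\nu d^2$ of them. During such an interval, each revision of kind 2 uses up a triple. Each revision of kind 3 strictly refines the partition of the pieces into similarity classes. This proves the bound $M$.

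A sequence $\varphi(X_i)$ has at most $d$ terms. Every sequence $\rho$ or $\gamma$ in BUILD has at most $2d$ terms, and its string has length at most $2d$. Thus one pass of BUILD applies Lemma 4 polynomially often.

Every language involved is obtained from basis symbols by a bounded nesting of derivatives, $\min$, and products of polynomially many factors. In particular, the induction in Lemma 7 only removes factors from two products, and does not deepen the nesting. Membership in these languages is therefore decidable in polynomial time.

Record how each equation and each assertion of tightness was obtained. The associated procedure makes some membership tests, and then either makes a revision or passes *one* string to *one* earlier assertion. So finding a revision follows a single path through the record.

It remains to bound string lengths. Passing through an equation by transitivity or by a product never lengthens the string. Each use of Lemma 5 or Lemma 6 lengthens it by $O(d)$, as do the remaining steps taken together. A path meets $O(d)$ such uses. It starts with a supplied string, a stored string, or a string of length $O(d)$. Hence each revision increases the maximum length by $O(d^2)$, and all lengths are at most $m+O(d^2M)$. □

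**Theorem 11** *Algorithm B halts with an SDG for $L$, using only membership queries and proper equivalence queries. At every moment, its running time is polynomial in $n$, $|\Sigma|$, and the length $m$ of the longest counterexample received.*

Proof. By Theorem 9, at most $n$ tables are started. For each of them,
$$\nu=O(nm^3),\qquad d\le m,\qquad r\le|\Sigma|\,\nu(\nu+1)^2.$$
Every negative counterexample and every interrupted pass of BUILD causes a revision. Lemma 10 bounds their number and their cost, and each basis membership test costs linearly many membership queries. The algorithm can stop only on *yes*. □

### 3.7 Implications

We first give a condition under which BUILD needs no counterexample. Together with Lemma 3, it recovers the result of [11] on learning from a representative sample.

Call $N_0\subseteq N$ *complete* if $S\in N_0$ and the following holds: whenever $X\in N_0$ and $a\backslash X\ne\emptyset$, the set $R$ contains a true rule $X\to a\alpha$ with $\alpha\in N_0^*$.

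**Lemma 12** *If $N_0$ is complete, then $h(X)$ generates exactly $X$ for every $X\in N_0$.*

Proof. We show, by induction on $|w|$ and for all $\beta\in N_0^*$, that $w$ lies in the product $\beta$ exactly when $h(\beta)$ derives $w$. This is clear if $w$ or $\beta$ is empty.

Let $w=aw'$ and $\beta=X\beta'$. If $a\backslash X$ is empty, both assertions fail, by Lemma 8(b). Otherwise take a true rule $X\to a\alpha$ over $N_0$. Then $a\backslash\beta=\alpha\beta'$. By Lemma 8(a), the unique $a$-step from $h(\beta)$ leads to $h(\alpha\beta')$. Apply the induction hypothesis to $w'$. □

A productive SDG $G$ in 2-standard form is itself a basis. Each nonterminal denotes its language, with a shortest string as its known string, and $R$ is the rule set of $G$. Running BUILD on this table requires no teacher.

Prime normal forms are already known to be computable [3]. We include the next lemma because we also need the short witnesses that it supplies.

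**Lemma 13** *On the table of $G$, BUILD returns in time polynomial in the size and thickness of $G$. At that point every current piece $X_{ij}$ is prime and satisfies $X_i=X_{ij}X_j$. The reachable part of the output is $G_{L(G)}$.*

Proof. The time bound is Lemma 10. The whole basis is complete, so $h(X)$ generates $X$. Links of the second kind give $h(X)\Rightarrow^*y_X[0,i]\,h(X_i)$. Hence $h(X_i)$ generates $X_i$.

For a current piece $P=X_{ij}$, it follows that $X_i=L([P])X_j$. The string $y_X[j,|y_X|]$ is shortest in $X_j$, so Lemma 1 gives $L([P])=P$.

Suppose $P=UV$ were a nontrivial factorization, splitting $w_P$ at position $k$ of $y_X$. Then $X_k=VX_j$, and Lemma 1 gives $X_{ik}=U$. Thus $X_i=X_{ik}X_k$, contradicting the stored witness for $(X,i,k)$.

So the nonterminals of the output generate primes. These are pairwise distinct, because $T$ separates them. By unique factorization, the reachable part is the prime grammar. □

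**Theorem 14** *The prime grammar $G_L$, which has at most $n$ nonterminals, is learnable from membership queries and proper equivalence queries in time polynomial in $n$, $|\Sigma|$ and $m$.*

Proof. By Lemma 8, the output of Algorithm B is productive and has thickness at most $2m^2$. Apply Lemmas 13 and 2. □

Finally, we remove $m$ from the bound when counterexamples are shortest. Let $\tau$ be the thickness of $G_0$. An argument is needed, because a large incorrect conjecture could agree with $L$ on all short strings.

For a productive SDG $H$ in 2-standard form, define a sample $W(H)$ as follows. For each reachable nonterminal $A$, choose a sentential form $x_AA\beta_A$ minimizing $|x_A|+\|L(\beta_A)\|$. For each rule $A\to a\gamma$, put into $W(H)$ the string $x_Aaz$, where $z$ is shortest in $L(\gamma\beta_A)$. This is a shortest-path computation, polynomial in the size and thickness of $H$.

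**Lemma 15** *There is a bound $b$, polynomial in $n$, $|\Sigma|$ and $\tau$, with the following property. If $L(H)$ and $L$ agree on all strings of length at most $b$, then every rule of $G_L$ is used in deriving some string of $W(H)\cap L$.*

Proof. For the analysis, take the final table that Lemma 13 produces from $G_0$. Its stored strings have length polynomial in $n,|\Sigma|,\tau$. Every nonterminal of $G_L$ is a current piece, and $T$ separates any two of them.

We reuse Lemmas 4–6, now also counting the discovery of a string in $L\triangle L(H)$ as a revision. Thus $L\doteq L(H)$. The only other basic facts we shall use are the equations $X_i\doteq X_{ij}X_j$ for current pieces, and the tightness of shortest strings. These cannot be refuted, so any revision obtained is a string in $L\triangle L(H)$.

Put $c=(n+1)(2\tau+1)$, and take $b\ge c$. By Lemma 2, the start string of $G_L$ derives a string of length at most $\tau$. Also, each nonempty $a\backslash Q$ has a string of length at most $2\tau$. Every nonterminal is reached by a chain of fewer than $n$ rules. So, for a given rule $Q\to a\gamma$ of $G_L$, there is $xaz\in L$ with $|xaz|\le c$ and $x\backslash L=Q\alpha$.

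As $xaz\in L(H)$, the grammar $H$ has a sentential form $xA\beta$ in which $A$ has an $a$-rule. The corresponding string of $W(H)$ has length at most $c$, and hence belongs to $L$. Write $x_A\backslash L=Q'\alpha'$ with $Q'$ prime. That string uses the $a$-rule of $Q'$, so it suffices to prove $Q'=Q$.

Put $K=L(A)$. Then
$$Q\alpha\doteq K\,L(\beta),\qquad Q'\alpha'\doteq K\,L(\beta_A).$$
Both left sides have shortest strings of length at most $c$.

Apply Lemma 5 to the first equation. Either $Q\doteq KD$ with $\lambda\notin D$, which gives a revision by Lemma 6, or $K\doteq QD$ for some code $D$. In the latter case apply Lemma 5 to
$$Q'\alpha'\doteq Q\cdot D\,L(\beta_A).$$
Unequal splittings give a revision by Lemma 6. Equal splittings give $Q\doteq Q'$, and then $T$ gives a revision unless $Q=Q'$.

We have used Lemmas 5 and 6 a bounded number of times. Any resulting string of $L\triangle L(H)$ is therefore longer than the longest stored string by at most $O(c)$. Taking $b$ above this bound rules out a revision, so $Q=Q'$. □

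**Theorem 16** *If the teacher always returns a shortest counterexample, then $G_L$ is learnable from membership queries and proper equivalence queries in time polynomial in $n$, $|\Sigma|$ and $\tau$.*

Proof. Modify step 3 of Algorithm B. Before submitting a conjecture $H'=\mathrm{std}(H)$, compute $W'=W(H')\cap L$ by membership queries. If $W'$ is nonempty, run BUILD on a separate table with basis $N(W')$ and all candidate rules. Submit the 2-standard form $H^*$ of its output. On *yes*, stop. Otherwise ignore the counterexample without reading it, and continue with $H'$.

Suppose $L(H')$ agrees with $L$ up to length $b$. By Lemma 15, $W'$ uses every rule of $G_L$. Every nonterminal of $\mathrm{std}(G_L)$ then occurs in the derivation of a string of $W'$. By Lemma 3, these nonterminals are denoted by candidates, which form a complete set. By Lemma 12, $L(H^*)=L$, and the algorithm stops.

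Hence every counterexample that the algorithm reads has length at most $b$. This includes the first, whose length is at most $\tau$. Theorem 11 and Lemma 10 now bound the total time. Lemma 13 converts the accepted conjecture into $G_L$. □

## 4 Discussions

Simple deterministic languages, and in particular the suffix-free ones treated in [13], can be learned in Angluin's original model. Every equivalence query compares two SDGs, so the teacher can be implemented by the algorithms of [5, 8].

The learner never has to decide which candidates are genuine. It builds one deterministic grammar that simulates all surviving rules, and this keeps the number of positive counterexamples at most $n$. False candidates, rules and cuts cost only revisions, and revisions create no new candidates.

Our bounds are crude. The count above gives $O(|\Sigma|n^4m^9)$ equivalence queries, and we have not tried to reduce it. The dependence on thickness in Theorem 16 cannot be dropped: an SDG with $n$ nonterminals may generate a single string of exponential length, and the learner must read its counterexamples.

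We do not obtain a learner for all deterministic context-free languages, nor a proper learner for all c-deterministic languages. The proof relies on each derivative of the target being a product of prefix codes drawn from a small set. For a pushdown automaton with several states, a derivative is a union of such products, and the cancellation argument of Lemma 7 no longer applies.
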